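# On the Gradient Complexity of Drawing Many Samples with Stochastic Gradients in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic gradient samplers usually concern one sample, whereas a Monte Carlo computation uses many. We determine how many gradient queries are needed to draw $M$ independent samples from a strongly log-concave and log-smooth target. The dimension $d$ and the condition number $\kappa>1$ are fixed, and a point near the mode is given.

For a sum of $n$ smooth, possibly nonconvex components, we construct a sampler whose outputs are *exactly* i.i.d. from the target. Its expected number of component gradient queries is of order

$$n+n^{2/3}M^{1/3}\quad(d\le2),\qquad n+n^{\frac4{d+4}}M^{\frac d{d+4}}+M^{1-\frac2d}\quad(d\ge3),$$

up to logarithmic factors when $d\in\{2,4\}$. The cost per exact sample therefore tends to zero. We prove a matching lower bound, valid even if a small constant total variation error is allowed, and extend both bounds to higher integer orders of smoothness.

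The answer changes if the stochastic gradient is only known to be unbiased with variance at most $\sigma^2$. When $\sigma^2$ is at least the strong convexity parameter $\mu$, the complexity at a small joint total variation error $\delta$ is of order $\frac{\sigma^2}{\mu\delta}M^{\max\{1,\,3/2-2/d\}}$, up to logarithmic factors when $d=4$. It is superlinear in $M$ from dimension five on.

## 1. Introduction

Stochastic gradients are the standard way to reduce the cost of sampling from a posterior $\pi\propto e^{-f}$ whose potential is a sum over $n$ observations. Zou & Gu (2021) analyzed Hamiltonian Monte Carlo (HMC) with such gradients at two levels of generality. Their general theorem uses only unbiasedness and a variance bound. Their results for the SVRG, SAGA and control variate (CVG) estimators also use smoothness of the components. Treating dimension and condition number as constants, they ranked the estimators by the cost of one $\epsilon$-accurate sample, and asked whether a Metropolis correction could mitigate the bias.

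The cost of one sample is now well understood in this regime. Finite sums admit polylogarithmic dependence on the accuracy (Lee et al., 2021; Chen et al., 2026). Under a variance bound alone, the cost is inversely proportional to the total variation error (Chen et al., 2026; Ou & Wang, 2026).

One sample is rarely the goal, however. The synthetic experiment of Zou & Gu (2021) runs $10^5$ independent chains on datasets with $500$ and $5000$ observations. These chains keep evaluating the same components at nearby points. Sharing the evaluations should save work, but shared noise makes the outputs dependent and a shared surrogate makes them biased. We therefore ask:

*How many stochastic gradients are needed to produce $M$ independent samples?*

We answer this question at both levels of generality. Throughout, the target is strongly log-concave and log-smooth, a point near the mode is given, and constants may depend on $d$ and $\kappa>1$. Our contributions are as follows.

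- We give a framework in which many proposals share gradient queries while the accepted points remain exactly independent. Its key step produces $q$ independent signs, each with an unknown mean of size at most $b\le1/2$, from $O(b\sqrt q+b^2q)$ unbiased estimates bounded by $b$.
- For finite sums whose components have integer smoothness $s\ge2$, we show that the complexity of $M$ exact samples is
$$n+n^{1-\alpha}M^\alpha+M^{1-s/d},\qquad \alpha=\frac d{d+2s}\vee\frac1{2s-1}.$$
The bounds match up to constants, except for a logarithmic gap when $d=2s$ or $d=s=2$. Allowing a small constant error does not lower the rate. For $d\ge2$, neither does access to the function values that a Metropolis correction would use.
- Under a uniform variance bound $\sigma^2\ge\mu$, we show that the complexity at a small error $\delta$ is $\frac{\sigma^2}{\mu\delta}M^{1\vee(3/2-2/d)}$, with a logarithmic gap only when $d=4$.

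These are results on query complexity. Our samplers are rejection samplers, and their constants can be exponential in $d$ and in a power of $\kappa$. The lower bounds cover all algorithms, including the HMC variants above.

**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, $\|\cdot\|$ for the Euclidean norm, and $\langle z\rangle=1+\|z\|$. The map $\mathrm{clip}_b$ is the projection onto $[-b,b]$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$, $s$ and $\kappa$.

## 2. Additional Related Work

### 2.1. The Cost of One Sample

For finite sums, Chen et al. (2026), building on Lee et al. (2021), obtained a high-accuracy sample with $n+\kappa\sqrt{nd}$ queries, up to logarithms. They also proved a lower bound of order $\sigma^2/(\mu\delta)$ under a variance bound, using an oracle that is only rarely informative. Ou & Wang (2026) showed that the complexity of one sample in fixed dimension is of order $\log(1+\kappa)+\sigma^2/(\mu\delta)$. Our bounded variance result recovers their noise term at $M=1$, and our lower bound reuses the rarely informative oracle.

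### 2.2. The Cost of Many Samples

The classical way to share evaluations is the squeeze method (Devroye, 1986). For a single potential of smoothness $s$, a table of values with spacing $r$ costs $r^{-d}$ evaluations and leaves a fraction $r^s$ of the rejection tests undecided. Balancing the two costs gives $M^{d/(d+s)}$. This agrees with the cube-root growth reported for adaptive rejection sampling by Gilks & Wild (1992). With the same access to values, our exponent is strictly smaller in every dimension. For $d=1$ and $s=2$ it is $1/5$.

Achddou et al. (2019) studied minimax rejection rates in a model where every sample uses an evaluation. The local surrogates of Conrad et al. (2016) save evaluations and are asymptotically exact.

The exponent $d/(d+2s)$ is that of randomized integration to error $M^{-1/2}$ (Bakhvalov, 1959), and one of our lower bounds adapts Bakhvalov's construction. Our upper bounds draw on multilevel estimation (Heinrich, 1998), control variates (Baker et al., 2019), Poisson acceptance tests (Beskos et al., 2006; Chen et al., 2026), and Huber's (2016) Bernoulli factory. Producing samples without learning their distribution is also the theme of sample amplification (Axelrod et al., 2020).

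### 2.3. Comparison of Gradient Complexities

*Table 1.* Cost of $M$ samples for $s=2$ and $\mu=1$, with $d,\kappa$ fixed and logarithms omitted. The HMC bounds of Zou & Gu (2021) are applied to $M$ runs of Wasserstein accuracy $M^{-1/2}$, and we add one initial pass over the data.

| Oracle | Method | Queries | Joint error |
|---|---|---|---|
| Finite sum | CVG-HMC | $n+M^2$ | $\mathcal W_2=O(1)$ |
| Finite sum | SVRG-HMC, SAGA-HMC | $n+n^{2/3}M^{4/3}+M^{3/2}$ | $\mathcal W_2=O(1)$ |
| Values, $n=1$ | Squeeze | $M^{d/(d+2)}$ | exact |
| Finite sum | **This paper**, $d\le2$ | $n+n^{2/3}M^{1/3}$ | exact |
| Finite sum | **This paper**, $d\ge3$ | $n+n^{\frac4{d+4}}M^{\frac d{d+4}}+M^{1-\frac2d}$ | exact |
| Variance $\sigma^2\ge1$ | Ou & Wang (2026), $M$ runs at error $\delta/M$ | $\sigma^2M^2/\delta$ | $\mathrm{TV}\le\delta$ |
| Variance $\sigma^2\ge1$ | **This paper** | $\sigma^2M^{1\vee(3/2-2/d)}/\delta$ | $\mathrm{TV}\le\delta$ |

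## 3. Rejection Sampling with Shared Gradient Queries

### 3.1. Problem Setup

We translate and rescale so that the given point is the origin and $\mu=1$. Fix $\kappa>1$ and an integer $s\ge2$.

**Assumption 3.1 (Target).** The function $f$ is $1$-strongly convex, $\nabla f$ is $\kappa$-Lipschitz, and the minimizer satisfies $\|x^*\|^2\le d$. All partial derivatives of $f$ of order $s-1$ are $\kappa$-Lipschitz.

For $s=2$ the last condition is redundant, and we recover the conditions on the target and the initial point in Section 5 of Zou & Gu (2021).

A sampler has *error* $\delta$ if, on every admissible instance, the joint law of its $M$ outputs is within total variation distance $\delta$ of $\pi^{\otimes M}$. Its *complexity* is its worst-case expected number of queries. Real arithmetic and internal randomness are free.

### 3.2. A Multiscale Expansion of the Potential

For each level $j\ge0$, tile $\mathbb R^d$ by dyadic cubes of side $2^{-j}$. The *nodes* of a cube $v$ are the $s^d$ points of its equispaced tensor grid. Let $P_v$ interpolate $f-f(0)$ at these nodes, with degree less than $s$ in each variable. Let $v'$ denote the parent of $v$, with the convention $P_{v'}=0$ at level zero.

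An *index* $e=(v,y)$ consists of a cube and one of its nodes. Let $\phi_e$ be the corresponding Lagrange polynomial, so that $|\phi_e|\le C$ on $v$, and define

$$a_e=f(y)-f(0)-P_{v'}(y).$$

Then $P_v-P_{v'}=\sum_ya_{(v,y)}\phi_{(v,y)}$. Summing over the cubes that contain $x$ gives

$$f(x)-f(0)=\sum_{e=(v,y):\,x\in v}a_e\phi_e(x).\tag{3.1}$$

Given $e$, we always write $j$ for its level and $z\in\mathbb Z^d$ for the lower corner of the unit cube containing $v$. Put $\rho_e=2^{-j}$ if $j\ge1$, and $\rho_e=\langle z\rangle$ if $j=0$. Then

$$|a_e|\le C\rho_e^s.\tag{3.2}$$

For $j\ge1$ this follows from Taylor's theorem, because interpolation reproduces polynomials of degree less than $s$. For $j=0$ it follows from smoothness and $\|\nabla f(0)\|\le\kappa\sqrt d$.

The Lagrange polynomials of a cube sum to one. Hence $a_e=\sum_{y'}w_{y'}(f(y)-f(y'))$, where $|w_{y'}|\le C$ and $\|y-y'\|\le C\rho_e$. Here $y'$ ranges over the nodes of the parent, or equals $0$ at level zero. Consequently

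$$a_e=\int_0^1u_e[f](t)\,\mathrm dt,\qquad u_e[f](t)=\sum_{y'}w_{y'}\big\langle\nabla f(y'+t(y-y')),\,y-y'\big\rangle.\tag{3.3}$$

One evaluation of $u_e[f]$ takes at most $s^d$ gradients.

### 3.3. The Algorithm

Set $j_0=\lceil\log_2(M/n)/(d+2s)\rceil\vee0$ and $j_1=\lceil(\log_2M)/d\rceil$, taking $n=1$ if there is no finite sum. Define a distribution on the levels by

$$p_j\propto\frac1{(1+j)^2}+\frac1{(1+|j-j_0|)^2}+\frac1{(1+|j-j_1|)^2}+\frac{\mathbf 1\{j\le j_1\}}{1+j_1}.\tag{3.4}$$

The normalizing constant is less than $8$. Define

$$\gamma_j=2^{-js}/p_j,\qquad A_e=A\,p_j\langle z\rangle^s,$$

where $A$ is a sufficiently large constant. We have

$$\gamma_j\le8,\qquad \rho_e^s/A_e\le\gamma_j/A.\tag{3.5}$$

Each index $e$ has a known *center* $\hat a_e$ with $|\hat a_e|\le A_e$. It also has a *stream*, which is a sequence of signs in $\{-1,1\}$ generated on demand. We call the streams *ideal* if all their signs are independent and those of stream $e$ have mean $(a_e-\hat a_e)/A_e$.

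Strong convexity and $\|\nabla f(0)\|\le\kappa\sqrt d$ imply

$$W(x):=f(x)-f(0)-\|x\|^2/4+\kappa^2d+1\ge1.$$

We propose from $N(0,2I)$ and accept with probability $e^{-W(x)}$. The test uses the following published result.

**Lemma 3.2 (Huber, 2016).** For each $\epsilon\in(0,1)$ there is a procedure that, given i.i.d. coins with unknown heads probability $q\le(1-\epsilon)/2$, returns a coin with heads probability exactly $2q$. It uses at most $19/\epsilon$ coins in expectation.

---

**Algorithm 1** Rejection Sampling from Streams

Repeat until $M$ points have been accepted:

1. Draw $x\sim N(0,2I)$, and let $z$ be the lower corner of its unit cube.
2. Draw $J\sim\mathrm{Poisson}(B_z)$. Apply Lemma 3.2 with $\epsilon=1/B_z$, $J$ times, using fresh calls of Flip$(x)$.
3. Accept $x$ if all $J$ results are heads.

**Flip$(x)$:** Draw $j\sim p$. Let $v$ be the level-$j$ cube containing $x$, draw a uniform node $y$ of $v$, and put $e=(v,y)$. Read the next unread sign $\zeta$ of stream $e$ and set

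$$\widehat W=\frac{s^d\phi_e(x)}{p_j}(\hat a_e+A_e\zeta)-\frac{\|x\|^2}4+\kappa^2d+1.$$

Return heads with probability $(1-\widehat W/B_z)/2$.

---

Here $B_z=C\langle z\rangle^s\ge2$ is a deterministic upper bound on $|\widehat W|$, valid for all choices of the centers.

Gradient queries are needed only to compute centers and fill streams. Each stream is generated in blocks of lengths $1,2,4,\dots$. When the first sign of a block is requested, Algorithm 2 generates the whole block.

---

**Algorithm 2** A Block of Independent Signs

**Input:** a block length, a number $b\in(0,1/2]$, and independent copies of a variable $Y$ with $|Y|\le b$.

Split the block into groups of size $\lfloor1/(4b^2)\rfloor$ and at most one smaller group. For each group, of size $m$, repeat until acceptance:

1. Draw $\zeta\in\{-1,1\}^m$ with probability proportional to $e^{2b|S|}$, where $S=\sum_i\zeta_i$.
2. Draw $J\sim\mathrm{Poisson}(4b|S|)$ and independent copies $R_1,\dots,R_J$ of
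$$R=\frac{2^{H+1}}{2H+1}\,Y_1\cdots Y_{2H+1},\qquad \mathbb P(H=h)=2^{-h-1}\quad(h\ge0).$$
3. Accept $\zeta$ with probability $\prod_{i\le J}\big(\frac12+\frac{\mathrm{sgn}(S)R_i}{4b}\big)$.

---

## 4. General Complexity Result

**Assumption 4.1 (Coefficient estimators).** For each $e$, a center with $|\hat a_e|\le A_e$ can be computed with $t_e$ queries. Afterwards, at $c_e$ queries each, we can draw independent copies of a variable $Y_e$ such that

$$\mathbb EY_e=(a_e-\hat a_e)/A_e,\qquad |Y_e|\le b_e\le1/2,$$

where $b_e$ is known. If $b_e=0$, the stream consists of fair signs and needs no queries.

**Theorem 4.2.** Under Assumptions 3.1 and 4.1, the output of Algorithm 1 has law exactly $\pi^{\otimes M}$. Its expected number of queries is at most

$$\sum_e\Big[t_e+Cc_e\big(b_e(q_e\wedge\sqrt{q_e})+b_e^2q_e\big)\Big],\qquad q_e=CMp_j2^{-jd}e^{-\|z\|^2/9}.\tag{4.1}$$

**Remark 4.3.** The quantity $q_e$ bounds the expected number of signs read from stream $e$. A squeeze would consult the oracle for a fraction $b_e$ of these signs, at cost $b_eq_e$. Theorem 4.2 replaces this by $b_e\sqrt{q_e}+b_e^2q_e$. The saving is possible because the likelihood of a block depends on its signs only through their sum.

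## 5. Application to Two Stochastic Gradient Models

### 5.1. Finite Sums with Smooth Components

**Assumption 5.1.** We have $f=n^{-1}\sum_{i=1}^nF_i$, and a query $(i,x)$ returns $\nabla F_i(x)$. Each $\nabla F_i$ is $\kappa$-Lipschitz, and so is every partial derivative of $F_i$ of order $s-1$.

For $s=2$ this is Assumption 5.1 of Zou & Gu (2021), with $F_i=nf_i$. The components need not be convex. Define

$$\Phi(n,M)=n+n^{1-\alpha}M^\alpha+M^{1-s/d},\qquad\alpha=\frac d{d+2s}\vee\frac1{2s-1}.$$

**Theorem 5.2.** Under Assumptions 3.1 and 5.1, there is a sampler with error zero and complexity at most $C\,\Phi(n,M)$. If $d=2s$ or $d=s=2$, the bound carries an additional factor $\log^2(2M)$. If queries also return $F_i(x)$, the same statement holds with $\alpha=d/(d+2s)$.

**Gradient complexity for $s=2$.** Drawing $n$ exact samples costs $O(n)$ queries, as the proof shows, and the cost per sample tends to zero as $M$ grows further. For $d\le2$, drawing $\epsilon^{-2}$ exact samples costs $n+n^{2/3}\epsilon^{-2/3}$ queries, up to logarithms. Apart from the initial pass, this is within the bound of Zou & Gu (2021) for a *single* $\epsilon$-accurate sample from SVRG-HMC.

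### 5.2. Stochastic Gradients with Bounded Variance

**Assumption 5.3.** A query at $x$ returns $g(x,\xi)$ with fresh independent randomness $\xi$. For a known $\sigma\ge1$ and all $x$,

$$\mathbb Eg(x,\xi)=\nabla f(x),\qquad\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2.$$

This is the uniform version of Assumption 4.3 of Zou & Gu (2021), who require the bound only along the trajectory.

**Theorem 5.4.** Under Assumptions 3.1 (with $s=2$) and 5.3, for every $\delta\in(0,1)$ there is a sampler with error $\delta$ and complexity at most

$$C\,\frac{\sigma^2}\delta\,M^{1\vee(3/2-2/d)}.$$

If $d=4$, the bound carries an additional factor $\log^3(2M)$.

## 6. Matching Lower Bounds

The next two theorems apply to all randomized adaptive samplers. In both, $\delta_0>0$ is a constant depending only on $d$, $s$ and $\kappa$.

**Theorem 6.1.** Under Assumptions 3.1 and 5.1, every sampler with error $\delta_0$ has complexity at least $c\,\Phi(n,M)$. If queries also return $F_i(x)$, the same statement holds with $\alpha=d/(d+2s)$.

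**Theorem 6.2.** Under Assumptions 3.1 (with $s=2$) and 5.3, every sampler with error $\delta\in(0,\delta_0]$ has complexity at least $c\,\sigma^2\delta^{-1}M^{1\vee(3/2-2/d)}$.

**Remark 6.3.** The term $n^{1-\alpha}M^\alpha$ comes from the cost of estimating one probability to accuracy $M^{-1/2}$. For $d\le2s$ it dominates $M^{1-s/d}$, so an entire exact sample costs essentially no more than that one estimate.

Above the critical dimension a second obstruction appears. Perturbations on cells of side $M^{-1/d}$ are individually undetectable, but together they change the law of the sample. The same obstruction produces the superlinear rate in Theorem 6.2.

## 7. Conclusion and Future Work

We determined the query complexity of drawing many independent samples at fixed dimension and condition number, up to logarithmic factors in the critical cases. With smooth components, exact samples have vanishing amortized cost. With only a variance bound, the amortized cost diverges in dimension five and above.

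It remains open whether the logarithmic factors are necessary, and what the sharp joint dependence on $M$, $d$ and $\kappa$ is.

## A. Proof of the General Result

The proof has two steps. We first analyze Algorithm 1 with ideal streams, and then bound the cost of producing them. Let $Q_e$ be the number of signs read from stream $e$. The lemmas are proved in Appendix D.

**Lemma A.1.** Under Assumption 3.1, for any centers with $|\hat a_e|\le A_e$, Algorithm 1 with ideal streams has output law $\pi^{\otimes M}$ and satisfies $\mathbb EQ_e\le q_e$.

**Lemma A.2.** A stream generated by Algorithm 2 consists of i.i.d. signs with mean $\mathbb EY$. If an adaptive procedure reads $Q$ signs from it, the expected number of copies of $Y$ used is at most $C\,\mathbb E[b\sqrt Q+b^2Q]$.

*Proof of Theorem 4.2.* By Lemma A.2 and Assumption 4.1 the streams are ideal, so Lemma A.1 gives exactness. Since $Q_e$ is a nonnegative integer, $\sqrt{Q_e}\le Q_e$. Together with Jensen's inequality, this gives $\mathbb E\sqrt{Q_e}\le q_e\wedge\sqrt{q_e}$. Summing the bound of Lemma A.2 over $e$ and adding the cost of the centers proves (4.1). □

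## B. Proof of Theorems in Section 5

### B.1. Proof of Theorem 5.2

**Step 1: two estimators.** We spend $n$ queries at the origin and replace $F_i$ by $F_i-\langle\nabla F_i(0)-\nabla f(0),\cdot\rangle$. The average is unchanged, and now $\|\nabla F_i(0)\|\le\kappa\sqrt d$ for every $i$. The proof of (3.2) therefore applies to each component.

Fix $e$ and write $u_i=u_e[F_i]$. Then $|\int_0^1u_i|\le C\rho_e^s$. By (3.3), the derivative of $u_i$ of order $s-2$ is $C\rho_e^s$-Lipschitz. Let $u_{i,k}$ interpolate $u_i$ by a polynomial of degree $s-2$ on each of $k$ equal subintervals of $[0,1]$. It takes $O(k)$ queries to compute, and

$$\sup_t|u_i(t)-u_{i,k}(t)|\le C\rho_e^sk^{1-s}.$$

Let $I$ be uniform on $\{1,\dots,n\}$ and let $t$ be uniform on $[0,1]$, independently.

- The *plain estimator* has $\hat a_e=0$ and $A_eY_e=\int_0^1u_{I,1}+u_I(t)-u_{I,1}(t)$. It has $t_e=0$, $c_e\le C$ and $b_e=C\gamma_j/A$.
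- The *tabulated estimator* stores every $u_{i,k}$. It has $\hat a_e=n^{-1}\sum_i\int_0^1u_{i,k}$ and $A_eY_e=u_I(t)-u_{I,k}(t)$. It has $t_e\le Cnk$, $c_e\le C$ and $b_e=C\gamma_jk^{1-s}/A$.

By (3.3) and (3.5), both satisfy Assumption 4.1 when $A$ is large enough.

**Step 2: the cost of one stream.** Put $\theta=1/(2s-1)$ and

$$\lambda_e=\gamma_j^2q_e=CMp_j^{-1}2^{-j(d+2s)}e^{-\|z\|^2/9}.$$

If $\lambda_e\le n$, we use the plain estimator. Otherwise we use the tabulated estimator with $k=\lceil(\lambda_e/n)^\theta\rceil$. Only finitely many indices are tabulated.

Let $N_e$ be the summand in (4.1). In the plain case,

$$N_e\le C\big(\gamma_j(q_e\wedge\sqrt{q_e})+\lambda_e\big)\le C(\sqrt{\lambda_e}+\lambda_e)\le Cn(\lambda_e/n)^{1/2}.$$

In the tabulated case, $b_e^2q_e\le C\lambda_ek^{2-2s}\le Cnk$, so $N_e\le Cn(\lambda_e/n)^\theta\le C\lambda_e$. Since $\theta\le1/2$ and $\gamma_j\le8$, both cases satisfy

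$$N_e\le C\min\big\{n(\lambda_e/n)^\theta,\ \sqrt{\lambda_e}+\lambda_e,\ \gamma_jq_e\big\}.\tag{B.1}$$

**Step 3: summation.** Each unit cube contains $s^d2^{jd}$ indices of level $j$. Every positive power of $e^{-\|z\|^2/9}$ is summable over $\mathbb Z^d$. Hence the total cost $G_j$ of level $j$ obeys all three of the bounds

$$G_j\le Cp_j^{-1}\,n(M/n)^\theta\,2^{j(d-\theta(d+2s))},\tag{B.2}$$

$$G_j\le Cp_j^{-1}\big(M^{1/2}2^{j(d/2-s)}+M2^{-2js}\big),\tag{B.3}$$

$$G_j\le CM2^{-js}.\tag{B.4}$$

If $M\le n$, then (B.4) gives a total cost of $O(n)$. Suppose that $M>n$, and let $\Psi=n(M/n)^{d/(d+2s)}$. Note that $\Psi\asymp n2^{j_0d}$ and $j_0\le j_1$.

By (3.4), $p_j^{-1}\le8(1+|j-j^*|)^2$ for each $j^*\in\{0,j_0,j_1\}$. A geometric sum whose largest term lies at one of these levels therefore changes by only a constant factor when its terms are multiplied by $p_j^{-1}$.

- For $j\le j_0$ we use (B.2). If $d=1$, the exponent of $2^j$ is negative and the sum is $O(n(M/n)^\theta)$. If $d\ge2$ and $(d,s)\ne(2,2)$, it is positive and the sum is $O(\Psi)$.
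- For $j_0<j\le j_1$ we use (B.3). The second term sums to $O(\Psi)$. The first sums to $O(\sqrt n\,2^{j_0d})=O(\Psi)$ if $d<2s$, and to $O(M^{1-s/d})$ if $d>2s$.
- For $j>j_1$, the bound (B.4) sums to $O(M^{1-s/d})$.

If $d=s=2$ or $d=2s$, one of the exponents vanishes. The corresponding sum is then larger by at most the factor $\sum_{j\le j_1}p_j^{-1}\le8(1+j_1)^2$. This proves the result for gradient queries.

If values are available and $\lambda_e>n$, we instead compute $\hat a_e=a_e$ exactly with $Cn$ queries and take $b_e=0$. Then (B.1) holds with $\theta=1/(4s)$. The exponent in (B.2) is now positive in every dimension, so the levels $j\le j_0$ cost $O(\Psi)$. □

### B.2. Proof of Theorem 5.4

**Step 1: clipped estimators.** Take $A$ so large that $m_e:=a_e/A_e$ lies in $[-1/8,1/8]$. Evaluate $u_e[f]/A_e$ at a uniform $t$, with each gradient replaced by an oracle reply, and call the result $U_e$. Then $\mathbb EU_e=m_e$.

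The function $u_e[f]$ is $C\rho_e^2$-Lipschitz and has integral $a_e$, so $|u_e[f]|\le C\rho_e^2$. Since $\sigma\ge1$,

$$\mathbb EU_e^2\le C(\rho_e^4+\sigma^2\rho_e^2)/A_e^2\le V_j:=C\sigma^24^{-j}p_j^{-2}.$$

For a small constant $c_1$, put

$$\epsilon=c_1\delta/\sqrt M,\qquad h_j=V_j/\epsilon,\qquad b_e^*=\tfrac12(1\wedge q_e^{-1/2}).$$

We define $Y_e$ and bound its bias $\beta_e=\mathbb E[Y_e\mid\hat a_e]-(a_e-\hat a_e)/A_e$. In each case we use the inequality $(|x|-b)_+\le x^2/(4b)$.

*Case 1: $h_j\le b_e^*$.* Take $\hat a_e=0$, $b_e=h_j$ and $Y_e=\mathrm{clip}_{b_e}(U_e)$. Then $|\beta_e|\le V_j/h_j=\epsilon$.

In the remaining cases $h_j>b_e^*$. Put $b_e=b_e^*$ and $k=\lceil h_j/b_e\rceil\le2h_j/b_e$. Let $\bar U_e$ be the mean of $k$ independent copies of $U_e$.

*Case 2: $q_e\le1$.* Take $\hat a_e=0$ and $Y_e=\mathrm{clip}_{1/2}(\bar U_e)$. Then

$$|\beta_e|\le\mathbb E(|\bar U_e-m_e|-1/4)_+\le V_j/k\le\epsilon.$$

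*Case 3: $q_e>1$.* There are finitely many such indices. Before sampling starts, compute the median of three independent copies of $\bar U_e$, and let $\hat m_e$ be its projection onto $[-1/8,1/8]$. At least two of the three copies have error at least $|\hat m_e-m_e|$. By independence, $\mathbb E(\hat m_e-m_e)^4\le3(V_j/k)^2$.

Take $\hat a_e=A_e\hat m_e$ and $Y_e=\mathrm{clip}_{b_e}(\bar U_e-\hat m_e)$, with fresh copies of $\bar U_e$. Then

$$|\beta_e|\le\frac{(\hat m_e-m_e)^2+V_j/k}{b_e},\qquad\mathbb E\beta_e^2\le8\Big(\frac{V_j}{kb_e}\Big)^2\le8\epsilon^2.$$

**Step 2: the query budget.** In all cases $c_eb_e\le Ch_j$ and $b_eq_e\le q_e\wedge\sqrt{q_e}$. Centers cost queries only in Case 3, where $t_e\le Ck\le Ch_j\sqrt{q_e}$. Thus each summand of (4.1) is at most $Ch_j(q_e\wedge\sqrt{q_e})$, and their sum is at most

$$\bar N:=\frac{C\sigma^2\sqrt M}\delta\sum_{j\ge0}4^{-j}p_j^{-2}\Big(M\wedge\sqrt{M2^{jd}}\Big).$$

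The terms with $j>j_1$ sum to $O(M^{1-2/d})$. The terms with $j\le j_1$ sum to $O(\sqrt M)$ if $d<4$, to $O(M^{1-2/d})$ if $d>4$, and to $O(\sqrt M\log^3(2M))$ if $d=4$. So $\bar N$ has the claimed order.

**Step 3: comparison with ideal streams.** The streams are now biased, so Lemma A.1 does not apply to them directly. During the run we track

$$\mathcal N=\sum_eCc_e\big(b_e\sqrt{Q_e}+b_e^2Q_e\big),$$

with the constant of Lemma A.2. We stop, with arbitrary output, before any read that would make $\mathcal N>3\bar N/\delta$ or $\sum_eQ_e>3\delta^{-1}\sum_eq_e$.

Consider also an ideal run, with the same centers and stopping rule but with ideal streams. By Lemma A.1, it satisfies $\mathbb E\mathcal N\le\bar N$. By Markov's inequality, it stops early with probability at most $2\delta/3$.

The *record* of a run consists of the centers, the random choices of Algorithm 1, and the signs read. Given the centers, Lemma A.2 shows that the actual streams are also independent and i.i.d. Actual and ideal signs have means in $[-1/2,1/2]$ that differ by $\beta_e$, so their relative entropy is at most $2\beta_e^2$. The chain rule and Lemma A.1 give

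$$\mathrm{KL}(\text{ideal record}\,\|\,\text{actual record})\le2\sum_eq_e\,\mathbb E\beta_e^2\le CM\epsilon^2.$$

For small enough $c_1$, Pinsker's inequality bounds the total variation distance between the records by $\delta/3$. The actual sampler therefore has error at most $\delta$.

Finally, $\mathcal N$ is a function of the record with values in $[0,3\bar N/\delta]$. Its expectation in the actual run is thus at most $2\bar N$. By Lemma A.2, the expected number of queries, including those for the centers, is at most $3\bar N$. □

## C. Proof of Theorems in Section 6

Let $N$ be the complexity of the sampler. Put $f_0(x)=(1+\kappa)\|x\|^2/4$, and let $\pi_0\propto e^{-f_0}$. The Hessian of $f_0$ lies strictly between $I$ and $\kappa I$. Adding a smooth function whose derivatives of orders $1,\dots,s$ are sufficiently small therefore preserves our assumptions.

For an integer $k$, divide $[0,1]^d$ into $K=k^d$ cells. Given a function $\psi$, let $\psi_l$ be its copy rescaled from the unit cube to cell $l$.

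Both proofs use the following family. Take $k=\lceil M^{1/d}\rceil$, so that $K\asymp M$. Let $\psi\ne0$ be smooth, supported inside the open unit cube, and of integral zero. Scale it so that the functions $\varphi_l=\psi_l/\pi_0$ are bounded by $1$. For $\tau\in\{-1,0,1\}^K$, define

$$\pi_\tau=\pi_0\Big(1+\varepsilon\sum_l\tau_l\varphi_l\Big),\qquad f_\tau=f_0-\log\Big(1+\varepsilon\sum_l\tau_l\varphi_l\Big).\tag{C.1}$$

The mass of each cell does not depend on $\tau$. There is a small $c_0>0$ such that, whenever $\varepsilon\le c_0k^{-s}$, the function $f_\tau$ satisfies Assumption 3.1 and $\|\nabla f_\tau-\nabla f_0\|\le C\varepsilon k\le1$.

The next lemma says that a correct sampler must discover many of the signs.

**Lemma C.1.** There is a constant $C_0$ with the following property. Let the $\tau_l$ be independent and symmetric, with $\mathbb P(\tau_l\ne0)=\varrho$. Suppose that

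$$\varepsilon\le c_0k^{-s},\qquad\varrho K\ge1,\qquad\varepsilon\sqrt{\varrho K}=C_0\delta\le1/2.$$

Run a sampler with error $\delta$ on $f_\tau$. Suppose that a $\sigma$-field $\mathcal G$ determines the output, a set $\mathcal J$ of cells, and $(\tau_l)_{l\in\mathcal J}$. Suppose also that, given $\mathcal G$, the other coordinates of $\tau$ retain their prior product law. Then

$$\mathbb E\sum_{l\in\mathcal J}|\tau_l|\ge\delta\sqrt{\varrho K}.$$

### C.1. Proof of Theorem 6.1

We bound $N$ from below by each term of $\Phi$.

**The term $n$.** On the instance $F_1=\dots=F_n=f_0$, some component $i$ is queried with probability at most $N/n$. Replace this component by $f_0-nx_1$. The new instance is admissible. The output law changes by at most $N/n$ in total variation, while the target changes by a positive constant $c$. Hence $N/n\ge c-2\delta_0$.

**The term $n^{1-\alpha}M^\alpha$.** Here $k$ will be chosen separately. Let the $\tau_{il}$ be independent fair signs, and set

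$$F_i=f_0-\varepsilon\sum_l\tau_{il}\psi_l,\qquad\varepsilon=ck^{-s}.$$

We use one of two shapes.

- *Bumps.* The function $\psi\ge0$ is smooth, nonzero and supported inside the open unit cube. Put $E=[0,1]^d$. A query, with or without the value, depends on at most one sign.
- *Steps, for $d=1$.* The function $\psi$ increases smoothly from $0$ to $1$, with derivative supported inside $(0,1)$. Put $E=[1,\infty)$. A gradient query depends on at most one sign.

In both cases the perturbation is uniformly bounded, so the target density is within constant factors of $\pi_0$. This remains true if the $\tau_{il}$ range over $[-1,1]$.

The derivative of $\pi(E)$ in $\tau_{il}$ is $(\varepsilon/n)\mathrm{Cov}_\pi(\mathbf 1_E,\psi_l)$. For bumps the covariance is $(1-\pi(E))\mathbb E_\pi\psi_l\ge c/K$. For steps it is $\pi(E)(1-\mathbb E_\pi\psi_l)\ge c$. Changing one sign from $-1$ to $1$ therefore increases $\pi(E)$ by at least

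$$\Delta=c\varepsilon/(nK)\quad\text{for bumps},\qquad\Delta=c\varepsilon/n\quad\text{for steps}.$$

Let $\hat p$ be the fraction of outputs in $E$. Chebyshev's inequality gives

$$\mathbb P\big(|\hat p-\pi(E)|\le2/\sqrt M\big)\ge15/16-\delta_0.\tag{C.2}$$

Suppose that $N\le nK/8$. With probability at least $3/4$, the number $u$ of unqueried signs is at least $nK/2$. Given the queried signs and the sampler's randomness, these $u$ signs are independent and fair.

As in Erdős (1945), the sign vectors for which $\pi(E)$ lies in a given half-open interval of length $\Delta$ form an antichain. By Sperner's theorem, such a set has probability at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le u^{-1/2}$. The probability in (C.2) is thus at most

$$\frac14+\Big(\frac4{\Delta\sqrt M}+1\Big)\sqrt{\frac2{nK}}.\tag{C.3}$$

Choose $k=\lfloor c'(M/n)^{1/(d+2s)}\rfloor$ for bumps, and $k=\lfloor c'(M/n)^{1/(2s-1)}\rfloor$ for steps. If $c'$ is small and $k\ge32$, then (C.3) is at most $3/4$. This contradicts (C.2), so $N>nk^d/8$. If $k<32$, then $M\le Cn$ and the first lower bound suffices.

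Bumps give the exponent $d/(d+2s)$, even with values. Steps give the exponent $1/(2s-1)$ for gradient queries in $d=1$, which is the only dimension where it is the larger of the two.

**The term $M^{1-s/d}$.** This term is dominated by the previous ones unless $d>2s$ and $M$ is large. In that case take $F_1=\dots=F_n=f_\tau$ from (C.1), with

$$\varepsilon=c_0k^{-s},\qquad\varrho K=(C_0\delta_0/\varepsilon)^2.$$

Since $\varrho K\asymp k^{2s}$ and $K=k^d$, we have $1\le\varrho K\le K$ for large $M$.

Let $\mathcal J$ be the set of queried cells. Let $\mathcal G$ contain the sampler's randomness and the signs of these cells. Each first visit to a cell finds a nonzero sign with probability $\varrho$. Lemma C.1 gives $\varrho N\ge\delta_0\sqrt{\varrho K}$, that is,

$$N\ge\varepsilon K/C_0\ge cM^{1-s/d}.\qquad\square$$

### C.2. Proof of Theorem 6.2

Suppose that $\|\nabla f-\nabla f_0\|\le D\le1$, and put $\eta=D^2/\sigma^2$. Consider the oracle

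$$g(x,\xi)=\nabla f_0(x)+\frac\xi\eta\big(\nabla f(x)-\nabla f_0(x)\big),\qquad\xi\sim\mathrm{Bernoulli}(\eta).$$

It satisfies Assumption 5.3. The expected number of queries with $\xi=1$ is at most $\eta N$.

**The bound $\sigma^2M/\delta$.** Take $f=f_0-Dx_1$ with $D=C\delta/\sqrt M$. For large $C$ and small $\delta_0$, the $M$-fold products of the two Gaussian targets are at total variation distance at least $3\delta$. The runs on $f_0$ and $f$ can be coupled to agree until the first query with $\xi=1$. Hence $\eta N\ge\delta$, which gives $N\ge c\sigma^2M/\delta$.

**The bound for $d\ge5$.** Use (C.1) with $\varrho=1$ and $\varepsilon=C_0\delta/\sqrt K$. Since $\sqrt K\ge k^2$, the conditions of Lemma C.1 hold for small $\delta_0$. Take $D=C\varepsilon k$.

Let $\mathcal J$ be the set of cells queried with $\xi=1$. Let $\mathcal G$ contain the sampler's randomness, the variables $\xi$, and the signs of these cells. Replies with $\xi=0$ do not depend on $\tau$, so the lemma applies and gives $\eta N\ge\delta\sqrt K$. Therefore

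$$N\ge\frac{c\,\sigma^2\delta\sqrt K}{\varepsilon^2k^2}\ge c\,\frac{\sigma^2}\delta M^{3/2-2/d}.\qquad\square$$

## D. Proof of Lemmas in Appendices A and C

### D.1. Proof of Lemma A.1

Every call of Flip uses fresh randomness and an unread sign. Given $x$, the calls are therefore i.i.d. and independent of earlier proposals. By (3.1), $\mathbb E\widehat W=W(x)$, so the heads probability $q$ satisfies

$$2q=1-W(x)/B_z\le1-1/B_z.$$

Lemma 3.2 applies, and $x$ is accepted with probability $\mathbb E(2q)^J=e^{-W(x)}$. The trials are i.i.d., and an accepted point has density proportional to $e^{-\|x\|^2/4-W(x)}\propto e^{-f(x)}$. This proves exactness.

Since $W\le C$ on the unit ball, the expected number of trials is at most $CM$. A proposal falls in the cube of $e$ with probability at most $C2^{-jd}e^{-\|z\|^2/8}$. It then triggers at most $19B_z^2$ calls of Flip in expectation, and each call selects $e$ with probability $p_js^{-d}$. Wald's identity gives

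$$\mathbb EQ_e\le CMp_j2^{-jd}\langle z\rangle^{2s}e^{-\|z\|^2/8}\le q_e.\qquad\square$$

### D.2. Proof of Lemma A.2

Put $y=\mathbb EY$ and $\vartheta=\operatorname{artanh}y$. The variable $R$ uses three copies of $Y$ in expectation, and

$$|R|\le2b(2b^2)^H\le2b,\qquad\mathbb ER=\sum_{h\ge0}\frac{y^{2h+1}}{2h+1}=\vartheta.$$

The acceptance rule is therefore well defined. Given $\zeta$, the acceptance probability is

$$\exp\Big\{4b|S|\Big(\frac{\mathrm{sgn}(S)\vartheta}{4b}-\frac12\Big)\Big\}=e^{\vartheta S-2b|S|}.$$

The accepted vector has law proportional to $e^{\vartheta S}$. Its coordinates are independent signs with mean $\tanh\vartheta=y$.

Let $\mathbb E_0$ denote expectation under fair signs. By Wald's identity, the expected number of copies of $R$ used for a group of size $m\le1/(4b^2)$ is

$$\frac{\mathbb E_0[4b|S|e^{2b|S|}]}{\mathbb E_0e^{\vartheta S}}\le4b\sqrt m\,\big(2e^{8b^2m}\big)^{1/2}\le16b\sqrt m.$$

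Here we used $\mathbb E_0e^{\vartheta S}\ge1$, the Cauchy–Schwarz inequality, and $\mathbb E_0e^{tS}\le e^{t^2m/2}$. Each full group thus costs $O(1)$ copies of $Y$. A block of length $\ell$ contains at most $8b^2\ell$ full groups, so its expected cost is at most $C(b\sqrt\ell+b^2\ell)$.

The block of length $2^r$ is generated exactly when $Q\ge2^r$. This event is decided before the block is generated, and is independent of the block's own randomness. The total expected cost is therefore at most

$$C\,\mathbb E\sum_{r:\,2^r\le Q}\big(b2^{r/2}+b^22^r\big)\le C\,\mathbb E\big[b\sqrt Q+b^2Q\big].\qquad\square$$

### D.3. Proof of Lemma C.1

For a list of $M$ points, let $T_l$ be the value of $\varphi_l$ at the first point that lies in cell $l$. Set $T_l=0$ if the cell is empty. With $t=(\varrho K)^{-1/2}\le1$, consider the test function

$$\Xi=\sin\Big(t\sum_l\tau_lT_l\Big).$$

**Under the target.** Suppose that, given $\tau$, the points have law $\pi_\tau^{\otimes M}$. The set $\mathcal O$ of occupied cells is independent of $\tau$. Every cell has mass at least $c/K$ and $K\asymp M$, so $\mathbb E|\mathcal O|\ge cK$.

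Given $\mathcal O$, the pairs $(\tau_l,T_l)$ are independent. Write $\mathbb E_l$ for expectation under $\pi_0$ conditioned on cell $l$. For an occupied cell, averaging over $\tau_l$ gives

$$\mathbb E\big[e^{\mathrm it\tau_lT_l}\mid\mathcal O\big]=1-\varrho+\varrho\,\mathbb E_l\cos(t\varphi_l)+\mathrm i\,\varrho\varepsilon\,\mathbb E_l[\varphi_l\sin(t\varphi_l)].$$

The real part lies in $[1-1/(2K),1]$. Since $c\le\mathbb E_l\varphi_l^2\le1$, the imaginary part lies in $[c\varrho\varepsilon t,\varrho\varepsilon t]$.

The product of these factors over $\mathcal O$ therefore has modulus at least $1/2$. Its argument is at least $c|\mathcal O|\varrho\varepsilon t$, and at most $2K\varrho\varepsilon t=2\varepsilon\sqrt{\varrho K}\le1$. Taking the imaginary part and averaging over $\mathcal O$ yields

$$\mathbb E\,\Xi\ge c_2\,\varepsilon\sqrt{\varrho K}$$

for a constant $c_2>0$. Choose $C_0=3/c_2$, so that the right side equals $3\delta$.

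**Under the sampler.** The sampler has error $\delta$ for every $\tau$, and $|\Xi|\le1$. Its output therefore satisfies $\mathbb E\,\Xi\ge3\delta-2\delta=\delta$.

Given $\mathcal G$, the numbers $T_l$ are fixed and $\sum_{l\notin\mathcal J}\tau_lT_l$ has a symmetric distribution. The sine is odd and $1$-Lipschitz, and $|T_l|\le1$. Hence

$$\delta\le\mathbb E\,\Xi\le t\,\mathbb E\sum_{l\in\mathcal J}|\tau_l|,$$

which is the claim. □
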